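# Diffusion Maximization under a Fluctuating Activation Probability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gayraud, Pitoura and Tsaparas proved that the spread of the persistent Independent Cascade model on an evolving network is monotone and submodular when activation probabilities are fixed over time. We show how little room there is to weaken this assumption. We consider a fixed undirected graph on $N$ nodes whose edges all share one activation probability, given by a positive function of the state of a fixed finite irreducible Markov chain. If the function is constant, the greedy algorithm gives a constant-factor approximation. For *every* other such process and every $\varepsilon>0$, the maximum spread is NP-hard to approximate within $N^{1-\varepsilon}$, under both the persistent and the transient model. This includes weekly patterns, and a probability that a fair coin sets to $0.0100$ or $0.0101$ at each step. Polylogarithmically many snapshots suffice for the hardness, while $o(\log N)$ snapshots admit an $N^{o(1)}$-approximation. The proof shows that these cascades can simulate monotone circuits with polylogarithmic overhead.

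**Keywords:** Diffusion Maximization; Evolving Networks; Hardness of Approximation

## 1. INTRODUCTION

The standard guarantee for selecting influential nodes in a social network rests on submodularity. Kempe et al. [6] established this property for the Independent Cascade (IC) model, so a greedy selection achieves nearly a $1-1/e$ fraction of the optimal spread.

Gayraud et al. [4] extended the model to networks that change during the diffusion. Their persistent model remains submodular as long as each edge keeps a fixed probability. Without this condition it can fail, and so can their transient model. Both counterexamples single out one edge and one moment at which that edge transmits well.

One might hope that the difficulty disappears without such planned timing. Suppose that the topology never changes, that contacts are symmetric, and that only the overall activity of the population varies. Suppose even that it varies slightly, and independently from one step to the next. Then all edges and all moments are statistically alike, and the static IC model with the average probability looks like a safe substitute.

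We show that this setting is already essentially as hard to approximate as possible. We call a sequence of probabilities a *rate process* if it is a positive function of a fixed finite irreducible Markov chain. Our results hold for every non-constant rate process:

- We construct undirected graphs on which the cascade simulates any given monotone circuit with high probability, using polylogarithmically many nodes per gate (Theorem 1).

- We prove that diffusion maximization on undirected $N$-node graphs is NP-hard to approximate within $N^{1-\varepsilon}$ (Theorem 2). The exponent is optimal, since any initiator gives ratio $N$. The gap remains if the initiators are chosen with full knowledge of the future.

- We show that polylogarithmically many snapshots suffice for this hardness, and that with $o(\log N)$ snapshots the greedy algorithm achieves ratio $N^{o(1)}$ (Theorem 3).

Section 2 discusses related work. Sections 3 and 4 give the model and the problem. Section 5 contains the constructions and proofs, and Section 6 concludes.

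## 2. RELATED WORK

**Evolving networks:** The closest work is that of Gayraud et al. [4], from which we take the models and the idea that an early activation can block a later diffusion. They give counterexamples to monotonicity and submodularity, but no approximation lower bounds. Erkol et al. [3] find similar violations for the SIR model on temporal networks, and report that the spread is nevertheless effectively submodular on real data. Deligkas et al. [2] prove hardness results for scheduling the transmissions of one source in an SIS-type model. See [11] for a survey. These negative results use edges that behave differently from one another over time. We know of no earlier polynomial inapproximability result for a fixed graph with one common probability.

**Non-submodular diffusion:** Kempe et al. [6] prove $N^{1-\varepsilon}$ hardness for general models in which a node may require several active neighbors. Our final reduction follows their approach. Li et al. [8] and Schoenebeck and Tao [10] obtain hardness by amplifying small violations of submodularity in the local activation rule. In our setting, the rule at every step is that of the ordinary IC model. He and Kempe [5] study perturbed edge probabilities, but their perturbations are fixed over time, so each perturbed instance remains submodular.

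**Random environments:** Our gadgets use two ideas from population biology. Spreading attempts over time protects against bad periods [1], and a shared environment can extinguish a population that is too large to die from independent failures [7]. We reduce errors in the manner of Moore and Shannon [9].

## 3. PRELIMINARIES

**Rate processes:** Fix a finite irreducible Markov chain $Z_1,Z_2,\dots$ with any initial distribution, and a function $f$ from its states to $(0,1]$. We take all these numbers to be rational. The *rate* at time $t$ is $p_t=f(Z_t)$. The process is *non-constant* if $f$ is. The chain may be periodic, so the definition covers both periodic sequences and independent samples from a finite distribution. Throughout, $a=\min f$, and hidden constants may depend on the rate process.

**Diffusion:** Every snapshot is the same undirected graph $G$, and every edge has probability $p_t$ at step $t$. A node activated at time $t-1$ tries each inactive neighbor once, at time $t$. Given the rates, the attempts succeed independently with probability $p_t$. Active nodes stay active. Since all edges are always present, the transient and persistent models of [4] both reduce to this process.

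**Open edges:** Given the rates, declare each edge *open* at time $t$ with probability $p_t$, independently over edges and times. An attempt succeeds if its edge is open at that time. Once these choices are made, the diffusion from every set of initiators is determined. Equivalently, we run the transient model with probability 1 on the random snapshots formed by the open edges.

**Pieces:** A *piece* is a subgraph attached to the rest of the graph only at two ends $x,y$. We will often use the following observation. If a piece has no initiator in its interior, then until $y$ becomes active, its interior evolves exactly as if the piece stood alone and $x$ were activated at its actual activation time.

## 4. PROBLEM DEFINITION

As in [4], an initiator $v^t$ is a node $v$ that we activate at time $t$, if it is not already active. For a set $\mathcal I$ of initiators and a number $n$ of snapshots, the *spread* $\sigma(\mathcal I)$ is the expected number of nodes active at time $n$. The expectation is over the rates and the open edges.

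**Problem 1 (RateMaxSpread).** *Fix a rate process. Given an undirected graph on $N$ nodes, a number $n$ of snapshots in unary, and an integer $k$, find $k$ distinct nodes and activation times in $\{0,\dots,n-1\}$ that maximize the spread.*

This is the problem EvolveMaxSpread of [4], with the probabilities supplied by the rate process. A model is *timing-sensitive* if moving all initiators to time 0 can decrease the spread.

For a constant rate, the spread is monotone, submodular and timing-insensitive [4, Section 5.1.2]. The greedy algorithm with sampling then achieves a $1-1/e-\varepsilon$ fraction of the optimum [6].

## 5. FLUCTUATING RATES

Fix a non-constant rate process. Our constructions exploit one effect: attempts made at different times will include one in a good period, while simultaneous attempts can all fail in the same bad period. We use this to build one-way connections, then a gadget that blocks a diffusion, and finally an AND gate. We let diffusions run to completion until Section 5.5.

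### 5.1 Wires, Probes and Bundles

Let $d$ be the period of the chain. Choose a multiple $P\ge3$ of $d$ and a rational $q>0$ such that the $P$-step transition probability between any two states of the same cyclic class is at least $q$. Let $C^*$ be a cyclic class containing a state where $f>a$. The $P$-step chain on $C^*$ has a stationary distribution with full support, so the geometric mean of $f$ under this distribution exceeds $a$. Fix a rational $b$ strictly between $a$ and this mean.

Let $M$ be a sufficiently large integer, which will bound the number of nodes, and let $h=\lceil\log_2M\rceil$. Let $\ell\ge2$ be the least integer with $(b/a)^\ell\ge h^5$. Define the counts

$$L=5Ph,\qquad m=1+P\lceil5hq^{-\ell}\rceil,\qquad K_0=\lceil a^{-\ell}/h\rceil,\qquad K_1=\lceil5hb^{-\ell}\rceil$$

and the lengths

$$\lambda=(\ell-1)P+1,\qquad \Delta=\ell P+1,\qquad \Lambda=PmL\Delta,\qquad \Gamma=\Lambda+\lambda.$$

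Since $\ell=O(\log h)$, all of these are polylogarithmic in $M$. Both $\Delta$ and $\Gamma$ exceed $\ell P$ and are congruent to 1 modulo $P$. The choice of $\ell$ gives

$$K_0a^\ell\le 2/h,\qquad LK_1/K_0\le 30P/h^2. \tag{1}$$

We use three kinds of pieces.

- A **wire** of length $s\ge2$ is a series of *segments* of lengths 2 and 3, with total length $s$. A segment consists of $\lceil5ha^{-3}\rceil$ internally disjoint paths of its length.
- A **probe** is a series of $\ell$ single *test edges*, with a wire of length $P-1$ between consecutive ones. Its ends are at distance $\lambda$.
- A **bundle** consists of internally disjoint probes with the same two ends. A *thick* bundle has $K_0$ probes, and a *thin* bundle has $K_1$.

A probe is *live at time $t$*, in a given direction, if its test edges in that order are open at times $t+1,t+1+P,\dots,t+1+(\ell-1)P$. We call these times the *window* at $t$. Given the rates, the probe is live with probability

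$$W(t)=\prod_{i=0}^{\ell-1}p_{t+1+iP}.$$

A bundle is live if one of its probes is.

**LEMMA 1.** *In a graph with at most $M$ segments, with probability $1-O(M^{-3})$, the following hold for every $0\le t\le3M$:*

1. *$W(t+i\Delta)\ge b^\ell$ for some $1\le i\le L$.*
2. *$W(t+j\Gamma)=a^\ell$ for some $0\le j<m$.*
3. *Every segment has, in each direction, a path whose successive edges are open at times $t+1,t+2,\dots$.*

PROOF. Fix $t$ and condition on $Z_1$, which determines the cyclic class at every time. All times of a window belong to one class. Shifting a window by $\Delta$ or $\Gamma$ advances its class by one, and the shifted window starts at least $P$ steps after the original ends.

At least $5h$ of the windows in (1) belong to $C^*$. By the ergodic theorem for the $P$-step chain, once $\ell$ is large, each has $W\ge b^\ell$ with probability at least $1/2$, whatever its first state. By the Markov property, all of them fail with probability at most $2^{-5h}\le M^{-5}$.

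For (2), choose a state $z$ with $f(z)=a$. At least $5hq^{-\ell}$ of the windows with $j\ge1$ belong to its class. Given the earlier windows, each consists entirely of visits to $z$ with probability at least $q^\ell$. All of them fail with probability at most $e^{-5h}\le M^{-5}$.

For (3), given the rates, the paths of a segment succeed independently, each with probability at least $a^3$. A segment therefore fails in a given direction with probability at most $M^{-5}$. A union bound completes the proof. □

Through Lemma 5, we condition on rates and states of the wire edges that satisfy Lemma 1. The test edges remain independent. We will start gadgets of polylogarithmic size at times at most $2M$, so all relevant times are below $3M$.

Suppose that one end of a piece is activated at time $t$. Unless the other end becomes active first, a wire of length $s$ activates it at exactly $t+s$. A bundle activates it at exactly $t+\lambda$ if the bundle is live at $t$, and never otherwise.

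A *volley* consists of one thick and $L$ thin bundles, all examined at the same time. A sequence of volleys *stops cleanly* if some thick bundle is not live and, in the first volley where this happens, no thin bundle is live either.

**LEMMA 2.** *For $t\le3M$, a sequence of $m$ volleys on distinct bundles at times $t,t+\Gamma,\dots,t+(m-1)\Gamma$ stops cleanly with probability $1-O(1/h)$.*

PROOF. Let $W_j=W(t+j\Gamma)$, and let $J$ be the first index whose thick bundle is not live. Some $W_j$ equals $a^\ell$, so $J$ fails to exist with probability at most $K_0a^\ell\le2/h$.

If $K_0W_j>h$, then $\Pr[J=j]\le(1-W_j)^{K_0}\le e^{-h}$. Otherwise, by (1), some thin bundle of volley $j$ is live with probability at most $LK_1W_j\le30P/h$, independently of $J$. The total failure probability is at most $2/h+me^{-h}+30P/h=O(1/h)$. □

### 5.2 One-Way Diffusion

We first build a piece with nodes $c_0,\dots,c_m$. For each stage $1\le j\le m$ and each $0\le i\le L$, add a node $x_{j,i}$. Join it to $c_{j-1}$ by a wire of length $\Lambda+i\Delta$, and to $c_j$ by a bundle. The bundle is thick for $i=0$ and thin otherwise.

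A **diode** is a series of $5h$ copies of this piece, all oriented from $c_0$ to $c_m$. Its first node is the *entry* and its last node is the *exit*.

**LEMMA 3.** *With probability at least $1-M^{-3}$, a diode standing alone has the following properties for all $t\le2M$. Activating only the entry at time $t$ activates the exit. Activating only the exit at time $t$ does not activate the entry.*

PROOF. If $W(s)\ge b^\ell$, a thin bundle fails to be live at $s$ with probability at most $(1-b^\ell)^{K_1}\le M^{-5}$. Hence the following event has probability $1-o(M^{-3})$:

$(*)$ Every thin bundle of the gadget is live, starting from its end $x_{j,i}$, at every time $s\le3M$ with $W(s)\ge b^\ell$.

Assume $(*)$ and start from the entry. Suppose that in some copy $c_{j-1}$ is activated at time $\tau$, but $c_j$ is never activated. Then each $x_{j,i}$ is activated through its wire, at exactly $\tau+\Lambda+i\Delta$. By Lemma 1(1) and $(*)$, one of the thin bundles is live at the corresponding time. It activates $c_j$, a contradiction.

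For the reverse direction, consider one copy in which $c_m$ is activated at time $\tau$. All bundles of stage $m$ are entered at time $\tau$. If none is live, the diffusion goes no further. If the thick one is live, $c_{m-1}$ is activated at exactly $\tau+\Gamma$, since its distance from $c_m$ is $\Gamma$. The same reasoning applies to each earlier stage. Thus $c_0$ stays inactive whenever the volleys at $\tau,\tau+\Gamma,\dots$ stop cleanly.

By Lemma 2, a copy is crossed backwards with probability at most $1/2$. The time at which it is entered depends only on the copies crossed before it. All $5h$ copies are therefore crossed with probability at most $M^{-5}$. A union bound over $t$ completes the proof. □

### 5.3 Blocking

A **valve** has nodes $u_0,\dots,u_m$ and $v_0,\dots,v_m$. Stage $j$, for $1\le j\le m$, has nodes $x_{j,0},\dots,x_{j,L}$ and the following pieces:

- a wire of length $\Lambda+i\Delta$ between $u_{j-1}$ and $x_{j,i}$, for $1\le i\le L$;
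- a wire of length $\Lambda$ between $v_{j-1}$ and $x_{j,i}$, for $0\le i\le L$;
- a thin bundle between $x_{j,i}$ and $u_j$, for $1\le i\le L$;
- a thick bundle between $x_{j,0}$ and $v_j$.

We call $u_0$ the *input*, $v_0$ the *control*, and $u_m$ the *output*.

**LEMMA 4.** *There is $\eta=O(1/h)$ such that, for a valve standing alone and any fixed initiation times at most $2M$:*

1. *If only the input is initiated, the output is activated with probability at least $1-\eta$.*
2. *If the control is initiated, and the input is initiated no earlier or not at all, the output is activated with probability at most $\eta$.*

PROOF. Assign level $j\Gamma$ to $u_j$ and $v_j$, and level $(j-1)\Gamma+\Lambda$ to each $x_{j,i}$. Every wire and probe is at least as long as the difference between the levels of its ends.

(1) Let the input be initiated at time $t$. Assume $(*)$ for the valve, which again has probability $1-o(M^{-3})$.

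A path from $u_0$ can first enter $\{v_0,\dots,v_m\}$ only by descending a wire of length $\Lambda$. Hence the distance from $u_0$ to $v_{j-1}$ is at least $(j-1)\Gamma+2\Lambda$. It follows that $x_{j,i}$ cannot be activated through its wire from $v_{j-1}$ before time

$$t+(j-1)\Gamma+3\Lambda. \tag{2}$$

Let $\tau_j$ be the activation time of $u_j$. We show by induction that $\tau_j\le t+j(\Gamma+L\Delta)$. Suppose that this holds for $j-1$, and that $u_j$ is inactive at time $\tau_{j-1}+\Gamma+L\Delta$. For $i\ge1$, the wire from $u_{j-1}$ reaches $x_{j,i}$ at time

$$\tau_{j-1}+\Lambda+i\Delta\le t+(j-1)\Gamma+\Lambda+mL\Delta.$$

This is earlier than (2), and $u_j$ is still inactive, so it is exactly the activation time of $x_{j,i}$. By Lemma 1(1) and $(*)$, some thin bundle is live when it is entered. It activates $u_j$ by time $\tau_{j-1}+\Gamma+L\Delta$, a contradiction.

(2) Let the control be initiated at time $t$. No node of level $r$ is activated before $t+r$. Suppose that $v_{j-1}$ is activated at time $t+(j-1)\Gamma$. Its wires then ensure that all of $x_{j,0},\dots,x_{j,L}$ are activated at exactly $t+(j-1)\Gamma+\Lambda$. The bundles of stage $j$ thus form a volley.

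If the thick bundle is live, $v_j$ is activated at time $t+j\Gamma$, and the argument continues. If no bundle is live, neither $u_j$ nor $v_j$ is ever activated, since the first of them to be activated would have to be reached through one of these bundles. The output therefore stays inactive whenever the volleys stop cleanly, and Lemma 2 applies. □

The control forces the attempts of a stage to happen together. The thick bundle carries this synchronization to the next stage, and almost always survives when a thin bundle does. The diffusion therefore stays synchronized until a bad period ends it.

### 5.4 Simulating Circuits

Let $D$, polylogarithmic in $M$, bound the number of nodes in a diode or a valve. A *network* consists of valves and single nodes joined acyclically by diodes. Each entry is a single node or the output of a valve. Each exit is a single node, or the input or control of a valve.

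We now also condition on the edges of all diodes, and assume that they have the properties in Lemma 3. By the observation on pieces, a diode with no initiator in its interior never activates its entry. If its entry is activated at time $t$, its only effect is to initiate its exit at a fixed time in $[t+1,t+D]$. Consequently, the initiation times of a valve depend only on the initiators and on valves upstream. They are independent of its own test edges, so Lemma 4 applies conditionally on them.

A *conjunction with error $\delta$* is a network with two source nodes $y,z$ and a sink node $o$ that behaves as follows for any fixed initiation times. If both sources are initiated, $o$ is activated with probability at least $1-\delta$. If only one is, $o$ is activated with probability at most $\delta$. We will initiate the outermost conjunction by time $M$. Since its size is polylogarithmic, all its components are then initiated by time $2M$.

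**LEMMA 5.** *There is a conjunction of polylogarithmic size with error at most $M^{-6}$ for initiation times at most $M$.*

PROOF. Take two valves $X,Y$ and add:

- a diode from $y$ to the control of $X$;
- a series of $D$ diodes from $z$ to the input of $X$;
- a diode from the output of $X$ to the control of $Y$;
- a series of $D^2+2D$ diodes from $z$ to the input of $Y$;
- a diode from the output of $Y$ to $o$.

Suppose that both sources are initiated, with $y$ no later than $z$. The control of $X$ is initiated no later than its input, so its output stays inactive with probability at least $1-\eta$. In that case only the input of $Y$ is initiated. Hence $o$ is activated with probability at least $1-2\eta$.

Suppose that only $z$ is initiated, at time $t$. With probability at least $1-\eta$, the output of $X$ is activated, necessarily by time $t+D^2+D$. The control of $Y$ is then initiated by $t+D^2+2D$, which is no later than its input. Hence $o$ is activated with probability at most $2\eta$.

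If only $y$ is initiated, $o$ can be activated only if the output of $X$ is, which has probability at most $\eta$.

Adding a second copy with $y$ and $z$ exchanged, and the same sink, gives a conjunction with error $3\eta$.

To reduce the error, take a conjunction with error $\delta$. Form a *unit* from two copies with sources $y,z$, whose sinks are the sources of a third copy. If both $y$ and $z$ are initiated, the unit fails with probability at most $3\delta$. If only one is, the unit activates its sink with probability at most $\delta^2+2\delta\cdot\delta=3\delta^2$, since the third copy does nothing without an active source. Now join two units with the same sources to a new sink by diodes. The units are independent, so the result is a conjunction with error at most $9\delta^2$.

Each such round squares $9\delta$ and multiplies the size by a constant. Initially $9\delta=27\eta\le1/2$, so $\lceil\log_2(6h)\rceil$ rounds suffice. □

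A *monotone circuit* $C$ consists of input nodes and of AND and OR gates with two inputs each. For a set $S$ of its nodes, let $\mathrm{cl}(S)$ be the set of nodes that are true when those in $S$ are forced to be true and all other input nodes are false.

**THEOREM 1.** *Fix a non-constant rate process. There is a constant $c$ such that the following holds for all large $M$, with $Q=\lceil\log_2M\rceil^c$. Given a monotone circuit $C$ with at most $M/(2Q)$ nodes, one can construct in time polynomial in $M$ an undirected graph $G$ and a map $\chi$ from its nodes to those of $C$. The graph consists of the nodes of $C$ and a gadget of fewer than $Q$ further nodes for each gate. With probability at least $1-1/M$, simultaneously for all choices of initiators:*

1. *If the initiators are a set $S$ of nodes of $C$, all at time 0, then all of $\mathrm{cl}(S)$ is active by time $Q\cdot\mathrm{depth}(C)$.*
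2. *Suppose that the initiators are any nodes of $G$ at any times up to $M/2$, and let $S$ be their image under $\chi$. Every node that is ever activated lies in $\mathrm{cl}(S)$, or in the gadget of a gate that belongs to $\mathrm{cl}(S)$ or has an input in $\mathrm{cl}(S)$.*

PROOF. For a gate $g$ with inputs $y,z$, add private nodes $y',z'$ and *buffer* diodes from $y$ to $y'$ and from $z$ to $z'$. Then add a *core* with sources $y',z'$ and sink $g$. For an AND gate, the core is the conjunction of Lemma 5. For an OR gate, it consists of a diode from each source to $g$. Choose $c$ so that every gadget has fewer than $Q$ nodes.

The map $\chi$ fixes the nodes of $C$. It sends the interior of each buffer to the buffer's entry, and the core of $g$, including $y'$ and $z'$, to $g$.

The graph has at most $M/2$ nodes, so all activations occur by time $M$. Lemma 1 fails with probability $O(M^{-3})$, and some diode fails with probability at most $M^{-2}$. There are at most $M$ cores, each with at most $(M+2)^2$ choices of initiation times, counting "never". By Lemma 5, all cores are correct for all these choices, except with probability $O(M^{-3})$. The total is below $1/M$, and we assume that none of these failures occurs.

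A gate becomes active within $Q$ steps of the moment when its required inputs are active. This proves (1) by induction on depth.

For (2), we show in topological order that a circuit node $g\notin\mathrm{cl}(S)$ is never activated. Since $g\notin S$, it is not an initiator, and the buffers leaving it have no initiator in their interior. These buffers cannot activate it, which settles the case of an input node.

If $g$ is a gate, its core contains no initiator either. Let $y\notin\mathrm{cl}(S)$ be one of its inputs. By induction $y$ stays inactive, and its buffer contains no initiator, so $y'$ stays inactive. This applies to at least one source of an AND core and to both sources of an OR core. Hence the core does not activate $g$.

Finally, if neither a gate nor its inputs lie in $\mathrm{cl}(S)$, its gadget contains no initiator and is attached only to nodes that stay inactive. □

### 5.5 Hardness of Approximation

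**THEOREM 2.** *Fix a non-constant rate process and $0<\varepsilon<1$. Given an instance of RateMaxSpread on $N$ nodes, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *Some $k$ initiators at time 0 activate at least $N^{1-\varepsilon}$ nodes with probability at least $1-1/N$.*
- ***No:*** *With probability at least $1-1/N$, no set of at most $k$ initiators, with any activation times, activates more than $N^\varepsilon$ nodes.*

*The number of snapshots may be chosen anywhere in $\log^{c'}N\le n\le N$, where $c'$ depends only on the rate process. Consequently, for every $\varepsilon>0$, RateMaxSpread is NP-hard to approximate within $N^{1-\varepsilon}$.*

PROOF. We reduce from Vertex Cover. Let $(H,k)$ be an instance with at least two edges and $1\le k\le|V(H)|$. Let $s=|V(H)|+|E(H)|$, which we may assume is large. Let $B$ be the least number of the form $2^j-1$ that is at least $s^{10/\varepsilon}$.

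The circuit $C$ has an input node for each vertex of $H$. For each edge, it has an OR gate on the two endpoints. It also has $B$ *blocks*, arranged as a complete binary tree. A block consists of $k+1$ balanced trees of AND gates that share no gates, and their roots are the block's *outputs*. In the root block, each tree computes the AND of all the OR gates. In any other block, each tree computes the AND of the $k+1$ outputs of the parent block.

The circuit has at most $2Bs^2$ nodes and depth $O(\log^2B)$. Apply Theorem 1 with $M=B^2$. For large $s$,

$$B\le N\le 2Bs^2Q\le B^{1+\varepsilon/2}\le M/2.$$

Assume the event of Theorem 1, which has probability at least $1-1/N$.

If $H$ has a vertex cover of size $k$, initiate it at time 0. Every gate becomes active within $O(Q\log^2N)$ steps, so $c'=c+3$ suffices. At least $B\ge N^{1-\varepsilon}$ nodes are activated.

Otherwise, take any set of at most $k$ initiators, and let $S$ be its image under $\chi$. Some OR gate lies outside $\mathrm{cl}(S)$. If not, the input nodes in $S$, together with one endpoint for each OR gate in $S$, would form a vertex cover of size at most $k$.

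Every block has a tree containing no gate of $S$. By induction from the root block, every block has a false input, and so each of its trees that avoids $S$ has a false root. A block can therefore have a true output only if it meets $S$.

It follows that an AND gate that is true, or has a true input, lies in the root block, in a block meeting $S$, or in a child of such a block. There are at most $3k+1$ of these blocks, each with at most $s^2$ gates. By Theorem 1(2), the number of activated nodes is at most

$$Q\bigl(s+(3k+1)s^2\bigr)\le5s^3Q\le N^\varepsilon.$$

The optimal spreads in the two cases are at least $N^{1-\varepsilon}/2$ and at most $N^\varepsilon+1$. Since $\varepsilon$ is arbitrary, the approximation bound follows. It also applies to algorithms that only return initiators: by the argument above, any set with spread above $N^\varepsilon+1$ yields a vertex cover of size at most $k$ through $\chi$. □

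The No case holds for all initiator sets simultaneously. Revealing the rates in advance, or even all the open edges, therefore leaves the gap unchanged.

### 5.6 Few Snapshots

The number of snapshots in Theorem 2 cannot be reduced to $o(\log N)$, because the greedy algorithm then does much better. Let $\rho=\max f/\min f$.

**THEOREM 3.** *Run the greedy algorithm with sampling for the constant rate $a$, and initiate its nodes at time 0. With high probability, their spread under the rate process is at least $(1-1/e-\varepsilon)\rho^{-n}$ times the optimum.*

PROOF. Each edge is tried at most once. We may therefore give each edge $e$ a single uniform value $U_e\in[0,1]$, and let an attempt at time $t$ succeed if $U_e\le p_t$. Let $G_x$ consist of the edges with $U_e\le x$, and let $R_x(S)$ be the set of nodes within distance $n$ of $S$ in $G_x$.

With any activation times, the node set $S$ activates a subset of $R_{\rho a}(S)$. From time 0, it activates all of $R_a(S)$. Given $G_{\rho a}$, each of its edges belongs to $G_a$ independently with probability $1/\rho$. Fixing a shortest path to each reached node gives

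$$\mathbb E|R_a(S)|\ge\rho^{-n}\,\mathbb E|R_{\rho a}(S)|.$$

The left side is the spread at constant rate $a$, which the greedy algorithm maximizes to within $1-1/e-\varepsilon$. □

### 5.7 Summary of Model Properties

**LEMMA 6.** *For every non-constant rate process, the spread on undirected graphs is timing-sensitive, not monotone and not submodular.*

PROOF. Use $n=M$ snapshots, and attach $\lfloor M/4\rfloor$ leaves to the output of a valve. By Lemmas 1 and 4, $\sigma(\{u_0^0\})=\Omega(M)$, while $\sigma(\{u_0^0,v_0^0\})=o(M)$. Delaying $v_0$ until time $D+2$, after the first diffusion has ended, restores spread $\Omega(M)$.

For submodularity, apply Theorem 1 to a single AND gate with inputs $y,z$, and attach the leaves to the gate. Then $\sigma(\{y^0\})+\sigma(\{z^0\})=o(M)$, while $\sigma(\{y^0,z^0\})=\Omega(M)$. □

**Table 1: The IC model on a fixed undirected graph under a rate process.**

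| Rate process | Timing | Monotone | Submodular | Approximation ratio |
|---|---|---|---|---|
| constant [4, 6] | insensitive | yes | yes | at most $e/(e-1)+\varepsilon$ |
| non-constant | sensitive | no | no | $N^{1-\varepsilon}$ is NP-hard |

## 6. DISCUSSION AND CONCLUSIONS

We asked whether the guarantee for fixed activation probabilities extends to mild changes over time. Among positive rates driven by a finite irreducible chain, it extends to no non-constant process, unless P = NP. The hardness needs no change of topology, no directed edges and no distinguished moment. It is enough that attempts made at the same time share a probability that fluctuates.

Our result is asymptotic and concerns worst-case graphs. The exponent $c$ is very large for small fluctuations, so the result is consistent with the good behavior of greedy selection on real data [3, 4]. Theorem 3 shows that the greedy algorithm keeps a constant ratio whenever $n\log\rho=O(1)$.

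Two questions remain open. The first is whether $O(\log N)$ snapshots already give polynomial hardness for every non-constant rate process. The second is whether the hardness holds on graphs of bounded degree, which our wires and bundles do not provide.
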